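# NEARLY FACTORIAL SENSITIVITY OF AN INDEXABLE SYSTEM; PRIORITY RULES IN OVERLOADED DISCOUNTED $M/G/1$ QUEUES

Claude

*Autonomous unpublished manuscript*

We show that the optimal priority rule of a system satisfying generalized conservation laws can change almost $n!$ times when one reward is varied. The example is a discounted $M/G/1$ queue with $n$ classes and no feedback. It is overloaded, and its service times are mixtures of exponentially many exponential distributions. As the reward of one class moves through an interval, $(n!)^{1-o(1)}$ priority rules are in turn the only optimal one. Consequences for this queue include: (1) a planar projection of its performance region with $(n!)^{1-o(1)}$ vertices, and (2) an allocation index with $(n!)^{1-o(1)}$ linear pieces in a single variable. We also show that multiarmed bandits, Klimov's problem and stable undiscounted branching bandits have fewer than $2^n$ index rankings along a line, and need at least $n^{1-o(1)}$ free parameters to match the queue.

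## 1. Introduction.

One reason for formulating a scheduling problem as a linear program is to learn how its solution responds to the data. Bertsimas and Niño-Mora (1996), hereafter BN, proved that a system satisfying generalized conservation laws has an *extended polymatroid* as its performance region. An adaptive greedy algorithm then computes *allocation indices* $\gamma_1,\dots,\gamma_n$, and it is optimal to give priority in order of index. In their §3.3 they derive a sensitivity analysis: the indices are piecewise linear in the rewards, and a given priority rule remains optimal on a cone defined by $n-1$ inequalities.

That analysis describes one rule at a time. We study how far it can be extended to a whole range of rewards. The central example is the following problem, solved by Harrison (1975) and treated in §6.2 of BN.

**The discounted multiclass queue.** Jobs of $n$ classes arrive at a single server in independent Poisson streams, and each class has its own service time distribution. The system starts empty. Completing a class-$i$ job earns $r_i$, discounted at rate $\alpha>0$. The aim is to maximize the expected discounted reward over nonidling, nonpreemptive and nonanticipative policies. Because of discounting, the problem is well defined at every traffic intensity.

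DEFINITION 1 (RANKINGS). A reward vector has *ranking* $\pi$ if $\gamma_{\pi_1}>\cdots>\gamma_{\pi_n}$. For a set $L$ of reward vectors, $\nu(L)$ is the number of different rankings that occur in $L$.

Under the $c\mu$ rule (Cox and Smith (1961)), changing the cost of one class moves that class through an otherwise fixed list. At most $n$ rankings occur. *Do conservation laws imply any comparable bound? If not, is the number of rankings at least bounded by a polynomial in the number $2^n$ of conservation laws?* Both answers are negative, as Table 1 shows.

TABLE 1. *Number of rankings with $n$ classes*

| System | What varies | Rankings |
|---|---|---|
| $c\mu$ rule | One cost | At most $n$ |
| Multiarmed bandits, Klimov's problem, stable undiscounted branching bandits | A line of rewards | At most $2^n-n$ (§6) |
| The same systems | $p$ affine parameters | At most $(p+1)^n(n^2+p+1)^p$ (§6) |
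| Discounted $M/G/1$ queue, overload allowed | One reward | $(n!)^{1-o(1)}$ in the worst case (§5) |
| Any extended polymatroid | All rewards | At most $n!$ |

Extended polymatroids originate with Tsoucas (1991) and Bhattacharya, Georgiadis and Tsoucas (1992). Glazebrook (1987) studied sensitivity in stochastic scheduling through suboptimality bounds.

The closest lower bounds known to us come from parametric optimization. Murty (1980) gave parametric linear programs with exponentially many breakpoints. Amenta and Ziegler (1999) and Gärtner, Helbling, Ota and Takahashi (2013) constructed polytopes with large planar projections. Mairal and Yu (2012) showed that a Lasso path in $n$ variables can have $(3^n+1)/2$ segments. We borrow from this literature the idea of folding the parameter interval once for each new variable, which also underlies the tent maps of Telgarsky (2016).

A bounded number of folds per class gives only an exponential bound. Our construction uses each class as a fold many times. It must also obtain every constraint coefficient from the busy period equation of a queue. Our results are:

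1. For all $w,q\ge1$ there is an overloaded discounted queue with $w+3q$ classes and hyperexponential service times in which varying one reward makes at least $q^w$ priority rules uniquely optimal. A suitable $q$ gives $(n!)^{1-o(1)}$ rules, and the exponent $1$ cannot be improved.
2. The same lower bound applies to the vertices of a two-criteria efficient frontier. Up to a factor $n^3$, it applies to the linear pieces of one index.
3. The multiarmed bandit and undiscounted models of BN obey the much smaller upper bounds in Table 1.

The lower bounds concern exact optimality and are measured in the number of classes. The data of our examples are not of polynomial size.

Section 2 introduces the approach with three classes. Section 3 interprets the adaptive greedy algorithm as a race. Section 4 constructs a race with many outcomes, and Section 5 realizes it by a queue. Section 6 proves the upper bounds, and Section 7 lists open questions.

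## 2. A queue with three classes.

Think of the classes as runners, each with a distance to cover that decreases as its reward increases. We shall see that the order of finishing is the optimal priority order.

Suppose that class $i$ has arrival rate $\lambda_i$ and exponential service times of rate $\mu_i$. When the set $H$ of runners has finished, the speed of runner $i$ is proportional to $\theta_H/(\theta_H+\mu_i)$, where

$$\theta_H=\alpha+\sum_{j\in H}\frac{\lambda_j\theta_H}{\theta_H+\mu_j}.$$

Take $\alpha=1$, $\lambda_1=\mu_1=2$, $\mu_2=1$ and $\mu_3=4$. Then $\theta_\varnothing=1$ and $\theta_{\{1\}}=2$. Choose units in which all initial speeds are $1$, and let the distances be $t,5,6$.

If $t<5$, runner 1 finishes first, and the other two speeds rise to $4/3$ and $5/3$. Runner 3 then beats runner 2 exactly when $t<1$. If $t>5$, runner 2 wins. Runner 1 is second for $t$ near $5$ and last for large $t$. We thus obtain the four orders $132,\ 123,\ 213,\ 231$.

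The reward of class 1 has changed the relative order of the other two classes, because its finishing time determines how long they run at their new speeds. The construction below repeats this effect.

## 3. Extended polymatroids and races.

### 3.1. Allocation indices.

Let $\mathcal N=\{1,\dots,n\}$, and let $A_i^S>0$ for $i\in S\subseteq\mathcal N$. For a permutation $\pi$ write $S_k=\{\pi_k,\dots,\pi_n\}$. We use the following facts from Propositions 1–3 of BN.

For each $r\in\mathbb R^n$, the adaptive greedy algorithm finds $\pi$ and $y$ such that

$$r_i=\sum_{k:\,i\in S_k}A_i^{S_k}y^{S_k}\quad(i\in\mathcal N),\qquad y^{S_k}\le0\quad(k\ge2).\tag{1}$$

The indices $\gamma_{\pi_k}=y^{S_1}+\cdots+y^{S_k}$ do not depend on which representation (1) is used. They are linear on each of $n!$ closed cones that cover $\mathbb R^n$, and hence continuous. The vectors with ranking $\pi$ form the open convex cone on which $y^{S_k}<0$ for all $k\ge2$.

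### 3.2. Races.

DEFINITION 2 (RACE). Runner $i$ must cover a distance $g_i>0$, starting at time $0$. While the set of finished runners is $H$, each runner $i\notin H$ moves at speed $A_i^{\mathcal N\setminus H}$.

PROPOSITION 1 (INDICES AS FINISHING TIMES).

(a) *If $g_i=mA_i^{\mathcal N}-r_i>0$ for all $i$, then runner $i$ finishes at time $m-\gamma_i$. In particular, finishing times are continuous in $g$.*

(b) *The finishing order is unchanged if all speeds for one set $H$ are multiplied by a positive constant. It is also unchanged if the distance and all speeds of one runner are multiplied by a positive constant.*

(c) *A finishing order without ties persists under small changes of the distances and of the speeds used in that run.*

PROOF. Put $d_1=m-y^{S_1}>0$ and $d_k=-y^{S_k}$ for $k\ge2$. Then (1) becomes

$$g_i=\sum_{k:\,i\in S_k}A_i^{S_k}d_k.\tag{2}$$

Thus $d_k$ is the time during which the unfinished set is $S_k$, and $\pi_k$ finishes at time $d_1+\cdots+d_k=m-\gamma_{\pi_k}$. This proves (a).

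The order is $\pi$, without ties, exactly when the triangular system (2) has a positive solution. The operations in (b) scale a column or an equation of that system. Its solution is continuous in its data, which gives (c). □

## 4. A race with many outcomes.

Fix $w,q\ge1$. There are *working runners* $W=\{1,\dots,w\}$ and *controls* $c_1,\dots,c_{3q}$. The controls will finish in the order of their subscripts.

*Stage* $\ell$, for $0\le\ell<3q$, is the period in which the finished controls are $c_1,\dots,c_\ell$. *Round* $s$, for $0\le s<q$, consists of stages $3s$, $3s+1$ and $3s+2$. We shall choose the round in which each working runner finishes by changing only the distance of $c_1$.

### 4.1. Staged races.

Let $\mathcal F$ be the set of nonempty finite sums

$$f(z)=\sum_k\frac{p_kz}{z+\mu_k},\qquad p_k,\mu_k>0.$$

On $z>0$, such a function is bounded, $f(z)=O(z)$, and $f(z)/z$ decreases to zero.

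DEFINITION 3 (STAGED RACE). A staged race is specified by *profiles* $\varphi_{i\ell}\in\mathcal F$. They are given for every stage if $i\in W$, and for $\ell<k$ if $i=c_k$. For $G\subseteq W$, let the *node* $z_\ell(G)$ be the positive root of

$$z=1+\sum_{j\in G}\varphi_{j\ell}(z).\tag{3}$$

When the finished set is $G\cup\{c_1,\dots,c_\ell\}$, runner $i$ has speed $\varphi_{i\ell}(z_\ell(G))$. Speeds for other finished sets are arbitrary.

Dividing (3) by $z$ shows that the root exists and is unique. We measure speeds relative to

$$B(z)=\sum_{k=1}^{2^w}\frac{z}{z+k}.$$

LEMMA 1 (INTERPOLATION). *Let $z_1,\dots,z_N$ be distinct positive numbers with $N\le2^w$, and let $h_1,\dots,h_N$ be real. For every sufficiently small $\varepsilon>0$ there is $F\in\mathcal F$ with $F(z_a)=B(z_a)(1+\varepsilon h_a)$ for all $a$.*

PROOF. The Cauchy matrix $(1/(z_a+k))_{a,k\le N}$ is nonsingular. Hence there are real $u_k$ with $\sum_{k\le N}u_kz_a/(z_a+k)=B(z_a)h_a$ for all $a$. Add $\varepsilon\sum_k u_kz/(z+k)$ to $B$. For small $\varepsilon$, all coefficients remain positive. □

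### 4.2. Choice of the speeds.

We shall choose numbers $\eta_j>0$ and $0<\varepsilon_j\le1/12$ for $j\le w$, and functions $F_{j\ell}\in\mathcal F$ for $j\le w+1$. They determine

$$\Delta_1=\frac1{16},\qquad \delta_j=\Big(\frac{\Delta_j}{6}\Big)^{q+1},\qquad \Delta_{j+1}=\frac{\varepsilon_j\delta_j}{4},\tag{4}$$

and the working profiles

$$\varphi_{j\ell}=\eta_j(\Delta_j/3)^{\lfloor\ell/3\rfloor}F_{j\ell},\qquad j\in W.\tag{5}$$

We take $F_{1\ell}=\frac98B$, $\frac78B$ or $B$ according as $\ell\equiv0$, $1$ or $2\pmod 3$. The *relative speeds* are

$$v_{j\ell}(G)=\frac{F_{j\ell}(z_\ell(G))}{B(z_\ell(G))}.$$

They are defined whether or not $j\in G$.

Let $I_\ell=1$ in the first two stages of a round and $I_\ell=0$ in the third. For $j\in W$ put

$$h_{j\ell}(G)=\begin{cases}\ \ \,v_{j\ell}(G)-\tfrac32I_\ell,& j\in G,\\[2pt] -v_{j\ell}(G)+\tfrac12(3-\Delta_j)I_\ell,& j\notin G.\end{cases}\tag{6}$$

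The change of sign when $j$ finishes will produce the fold.

PROPOSITION 2 (COUPLING OF CONSECUTIVE RUNNERS). *The choices can be made so that, for all $j\in W$, all stages $\ell$ and all $G\subseteq W$,*

$$\big|v_{j+1,\ell}(G)-1-\varepsilon_jh_{j\ell}(G)\big|<\varepsilon_j\delta_j/6.\tag{7}$$

*All relative speeds then lie in $[3/4,5/4]$.*

PROOF. We proceed for $j=1,\dots,w$. Suppose that $\eta_k,\varepsilon_k$ have been chosen for $k<j$, and $F_{k\ell}$ for $k\le j$. These choices determine the nodes of all subsets of $\{1,\dots,j-1\}$. Suppose that these nodes are distinct within each stage, and that (7) holds on these subsets for every index $k<j$. For $j=1$ there is nothing to check.

The number $\Delta_j$ is already determined. For $G\subseteq\{1,\dots,j-1\}$, equations (3) and (5) show that $z_\ell(G\cup\{j\})$ is strictly greater than $z_\ell(G)$ and tends to it as $\eta_j\to0$. For small $\eta_j$, the nodes of all subsets of $\{1,\dots,j\}$ are therefore distinct within each stage.

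For $k<j$, the left side of (7) depends on $G$ only through whether $k\in G$ and, continuously, through the node. The inequalities are strict and finite in number. For small $\eta_j$ they consequently extend to all subsets of $\{1,\dots,j\}$. Fix an $\eta_j$ with both properties.

Now apply Lemma 1 in each stage, with a common small $\varepsilon_j$. It gives $F_{j+1,\ell}$ for which the left side of (7), at index $j$, vanishes on all subsets of $\{1,\dots,j\}$. This completes the induction.

Finally, if $|v_{j\ell}-1|\le1/4$, then $|h_{j\ell}|\le11/4$. By (7), $|v_{j+1,\ell}-1|<3\varepsilon_j\le1/4$. □

It remains to specify the controls and the distances. Let $t\in[-1/2,1/2]$.

- Working runner $j$ has distance $3\eta_j$.
- Control $c_1$ has distance $1+t$ and profile $B$.
- For $k\not\equiv1\pmod3$, control $c_k$ has distance $k$ and profile $B$ in all its stages.
- For $0\le s\le q-2$, control $c_{3s+4}$ is the *carrier* of round $s$. Its distance is $3s+3$. Its profile is $B$ before round $s$, $F_{w+1,\ell}$ in each stage $\ell$ of round $s$, and $\Delta_{w+1}B$ in stage $3s+3$.

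The carrier ends round $s$ just short of its finish. Its remaining distance plays in the next round the part that $1+t$ plays in the first.

### 4.3. Outcomes.

THEOREM 1 (ALL ASSIGNMENTS TO ROUNDS OCCUR). *For every map $\sigma:W\to\{0,\dots,q-1\}$ there is $t\in[-1/2,1/2]$ for which the above race has no ties, the controls finish in order, and each working runner $j$ finishes in round $\sigma(j)$.*

PROOF. By Proposition 1(b), we may divide all speeds at the finished set $G\cup\{c_1,\dots,c_\ell\}$ by $B(z_\ell(G))$. A control with profile $B$ then has speed $1$. During round $s$ we measure the distance of working runner $j$ in units of $\eta_j(\Delta_j/3)^s$, so that its speed is $v_{j\ell}(G)$.

We construct nested closed intervals of values of $t$. At the start of round $s$, the current interval will have the following properties.

(i) All earlier rounds have gone as prescribed, without ties, and the time is $3s$.

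(ii) Each unfinished working runner has remaining distance $3+e_j$, where $e_j$ is continuous in $t$ and $|e_j|\le\delta_j(6/\Delta_j)^s$.

(iii) Control $c_{3s+1}$ needs a further time $1+t_s$, where $t_s$ is continuous in $t$ and has range $[-1/2,1/2]$.

They hold for $s=0$, with $e_j=0$ and $t_0=t$. By (4), both $|e_j|$ and $\delta_j$ are at most $\Delta_j/6$.

We repeatedly use an elementary covering fact, familiar from Li and Yorke (1975). If a continuous function on a closed interval takes a value at most $a$ and a value at least $b>a$, then it maps some closed subinterval onto $[a,b]$.

*Step 1: Distances covered in the round.* Measure time from the start of round $s$. For now, disregard the possibility that the carrier finishes during this round; Step 3 excludes it. The three stages end at times $1+t_s$, $2$ and $3$. No working runner finishes by time $2$, because it covers at most $5/2$.

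For $j\le w+1$ define

$$D_j=\int_0^3v_j\,d\tau-3,$$

where $v_j$ is evaluated at the current stage and the current set of finished working runners. Each $D_j$ is continuous in $t$. Indeed, the remaining distances at time $2$ are continuous, and Proposition 1(a) applies to the working runners in the third stage. Also

$$D_1=\tfrac18(1+t_s)-\tfrac18(1-t_s)=t_s/4,$$

so $D_1$ has range $[-2\Delta_1,2\Delta_1]$.

A previously unfinished runner $j$ finishes before time $3$ if $D_j>e_j$, and is still unfinished at time $3$ if $D_j<e_j$. In the first case, the integral of $v_j$ is $3+e_j$ before it finishes and $D_j-e_j$ afterwards. Integrating (6) therefore gives

$$\int_0^3h_j\,d\tau=\begin{cases}D_j,&\text{if $j$ finished in an earlier round},\\ D_j-2e_j-\Delta_j,&\text{if $j$ finishes in this round},\\ -D_j-\Delta_j,&\text{if $j$ remains unfinished}.\end{cases}\tag{8}$$

Let $Y_j$ be the first, second or third expression in (8), according as $\sigma(j)<s$, $\sigma(j)=s$ or $\sigma(j)>s$. Each $Y_j$ is continuous in $t$.

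*Step 2: Selecting the finishers.* We treat $j=1,\dots,w$ in turn. Suppose that on the current interval $D_j$ takes a value at least $2\Delta_j$ and a value at most $-2\Delta_j$. In all three cases, $Y_j$ then takes values above $\delta_j$ and below $-\delta_j$. Pass to a subinterval on which $Y_j$ has range $[-\delta_j,\delta_j]$.

On this subinterval runner $j$ behaves as prescribed, because

$$\begin{aligned}D_j-e_j&=\Delta_j+e_j+Y_j&&\text{if }\sigma(j)=s,\\ e_j-D_j&=\Delta_j+e_j+Y_j&&\text{if }\sigma(j)>s,\end{aligned}\tag{9}$$

and the right side lies in $[2\Delta_j/3,\,4\Delta_j/3]$. Hence the integral in (8) equals $Y_j$. Integrating (7) now yields

$$|D_{j+1}-\varepsilon_jY_j|\le\varepsilon_j\delta_j/2.$$

At points where $Y_j=\pm\delta_j$ we obtain $\pm D_{j+1}\ge\varepsilon_j\delta_j/2=2\Delta_{j+1}$. The argument can therefore continue with $j+1$.

*Step 3: Preparing the next round.* Suppose $s<q-1$. Pass to a subinterval on which

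$$t_{s+1}=-D_{w+1}/\Delta_{w+1}-1$$

has range $[-1/2,1/2]$. The carrier began the round with remaining distance $3$. It ends with $-D_{w+1}=\Delta_{w+1}(1+t_{s+1})>0$. Thus it has not finished, and the run analyzed above is the actual run. Its next speed is $\Delta_{w+1}$, which proves (iii).

By (9), an unfinished working runner has remaining distance $\Delta_j+e_j+Y_j$. In the units of the next round this is $3+e_j'$, where

$$|e_j'|=\frac{3|e_j+Y_j|}{\Delta_j}\le\delta_j(6/\Delta_j)^{s+1}.$$

This proves (ii). The last round has no carrier and needs no preparation of a successor.

*Step 4: Absence of ties.* By (9) and the bounds on the relative speeds, a runner with $\sigma(j)=s$ finishes between $\Delta_j/2$ and $2\Delta_j$ time units before the round ends. These ranges are disjoint, since $\Delta_{j+1}<\Delta_j/4$, and they fall strictly inside the third stage. This proves (i).

Any point of the interval left after round $q-1$ has the required properties. □

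## 5. The discounted multiclass queue.

### 5.1. Conservation laws.

Let class $i$ have arrival rate $\lambda_i>0$, and let $\Psi_i$ be the Laplace transform of its positive service time. Put $f_i(\theta)=\lambda_i(1-\Psi_i(\theta))$. Every member of $\mathcal F$ arises in this way: take $\lambda_i=\sum_kp_k$, and let the service time be exponential of rate $\mu_k$ with probability $p_k/\lambda_i$.

For $H\subseteq\mathcal N$, let $\theta_H$ be the unique positive root of

$$\theta=\alpha+\sum_{j\in H}f_j(\theta).\tag{10}$$

For this queue, the coefficients given by equations (24) and (42) of BN are

$$A_i^S=\frac{1-\Psi_i(\theta_H)}{\Psi_i(\alpha)}=\frac{f_i(\theta_H)}{\lambda_i\Psi_i(\alpha)},\qquad H=\mathcal N\setminus S.\tag{11}$$

Let $x_i^u$ be the expected discounted number of class-$i$ completions under policy $u$. The inequality below is the conservation law of BN. We include a proof because we need the exact condition for equality.

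PROPOSITION 3 (UNIQUENESS OF THE OPTIMAL RULE). *There are constants $b(S)$ such that $\sum_{i\in S}A_i^Sx_i^u\ge b(S)$ for every admissible $u$. Equality holds if and only if, almost surely, no job with class in $S$ starts service while a job with class outside $S$ waits. If $r$ has ranking $\pi$, then $\pi$ is the only optimal priority rule, and the optimal performance vector is unique.*

PROOF. Let $H=\mathcal N\setminus S$. Let $U(\tau)$ be the product, over the jobs present at time $\tau$ whose class $j$ lies in $H$, of the factors $\Psi_j(\theta_H)<1$.

Consider a class-$i$ service. The discount over that service, multiplied by the factors of the jobs that arrive during it, has expectation

$$\Psi_i\Big(\alpha+\sum_{j\in H}f_j(\theta_H)\Big)=\Psi_i(\theta_H).$$

If the service starts at $\tau$, the conditional expected decrease of $e^{-\alpha\tau}U(\tau)$ over it is therefore zero for $i\in H$. For $i\in S$ it is $e^{-\alpha\tau}U(\tau)(1-\Psi_i(\theta_H))$.

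The bounded process $e^{-\alpha\tau}U(\tau)$ starts at $1$ and tends to $0$. Its expected total decrease during idle periods is the same for all nonidling policies, because those periods and the arrivals that end them are the same. It follows that

$$b(S)=E_u\sum e^{-\alpha\tau}U(\tau)\big(1-\Psi_i(\theta_H)\big)$$

does not depend on $u$. Here the sum runs over all service starts $\tau$ of jobs with class $i\in S$. Replacing $U(\tau)$ by $1$ gives $\sum_{i\in S}A_i^Sx_i^u$. This proves the inequality and the condition for equality, which always holds for $S=\mathcal N$.

If $r$ has ranking $\pi$, then (1) gives $r\cdot x^u\le\sum_ky^{S_k}b(S_k)$. Equality holds exactly when the laws for $S_1,\dots,S_n$ are all tight. These equations determine $x^u$, and rule $\pi$ satisfies them.

Any other priority rule reverses some pair of classes. With positive probability, the jobs present after the first service are one of each of these two classes. That rule therefore violates one of the equalities. □

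### 5.2. Realization of staged races.

In the queue, all speeds depend on $H$ through the single number $\theta_H$. We give each stage its own scale of $\theta$, and let each control move $\theta$ to the next scale when it finishes.

PROPOSITION 4 (APPROXIMATION BY QUEUES). *For every staged race there are queues, indexed by $K>1$, with $\alpha=1$ and all $f_i\in\mathcal F$, and positive numbers $C_i,M_\ell$ depending on $K$, such that*

$$\lim_{K\to\infty}\frac{f_i(\theta_H)}{C_iM_\ell}=\varphi_{i\ell}(z_\ell(G))$$

*whenever $H=G\cup\{c_1,\dots,c_\ell\}$, $G\subseteq W$, $\ell<3q$ and $i\notin H$.*

PROOF. Put

$$M_\ell=K^{\ell(\ell+1)},\qquad \Theta_\ell=K^\ell M_\ell,\qquad L_\ell=K^{2\ell+1}M_\ell.$$

For each runner let $R_i(\theta)=\sum_lM_l\,\varphi_{il}(\theta/\Theta_l)$, where the sum is over the stages in which it has a profile. For $j\in W$ set $C_j=1$ and $f_j=R_j$. For the controls set $C_{c_k}=K^k$ and

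$$f_{c_k}(\theta)=K^kR_{c_k}(\theta)+(1-K^{-k})\frac{L_k\theta}{\theta+L_k}+\frac{M_k\theta}{\theta+M_k}.\tag{12}$$

All these functions belong to $\mathcal F$.

Fix $\ell$ and write $\theta=\Theta_\ell z$. The estimates below are uniform for $z$ in compact subsets of $(0,\infty)$.

A term of $R_i$ with $l<\ell$ is $O(M_l)=o(M_\ell)$. A term with $l>\ell$ is $O(M_l\Theta_\ell/\Theta_l)=O(K^{\ell-l}M_\ell)=o(M_\ell)$. The last two terms of (12) sum to at most $2\theta$, which is $o(K^kM_\ell)$ when $k>\ell$. Hence

$$\frac{f_i(\Theta_\ell z)}{C_iM_\ell}\longrightarrow\varphi_{i\ell}(z)\tag{13}$$

for every working runner and every unfinished control.

For $1\le k<\ell$, the function $f_{c_k}$ is $O(K^kM_{k-1}+L_k)=o(M_\ell)$, since $L_k=M_{k+1}/K$. For $k=\ell\ge1$ we have $K^\ell M_{\ell-1}=K^{-\ell}M_\ell$ and $\Theta_\ell^2/L_\ell=M_\ell/K$. Thus

$$f_{c_\ell}(\Theta_\ell z)=\Theta_\ell z-M_\ell z+M_\ell+o(M_\ell).$$

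Together these estimates give

$$\frac1{M_\ell}\Big(1+\sum_{j\in H}f_j(\Theta_\ell z)-\Theta_\ell z\Big)\longrightarrow1+\sum_{j\in G}\varphi_{j\ell}(z)-z.$$

This also holds for $\ell=0$, where $M_0=\Theta_0=1$. Each side is positive to the left of its unique positive root and negative to the right. Therefore $\theta_H/\Theta_\ell\to z_\ell(G)$, and (13) completes the proof. □

### 5.3. The lower bound.

THEOREM 2 (SENSITIVITY TO ONE REWARD). *Let $w,q\ge1$ and $n=w+3q$. There are a discounted $M/G/1$ queue with $n$ classes and no feedback, and a segment $L$ of positive reward vectors along which only one coordinate varies, with $\nu(L)\ge q^w$. Each of these rankings is the only optimal priority rule on a subinterval of $L$.*

*The queue has traffic intensity greater than one, and each service time is a mixture of at most $3q2^w+2$ exponential distributions.*

*For all large $n$, the parameters can be chosen so that*

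$$\nu(L)\ge\exp\big(n\ln n-n\ln\ln n-O(n)\big)=(n!)^{1-o(1)}.$$

PROOF. Take the staged race of §4, with distances $g_i(t)$. For each of the $q^w$ maps $\sigma$, choose a value $t_\sigma$ by Theorem 1. The resulting finishing orders have no ties. They are distinct, since $\sigma$ can be read from the positions of the working runners among the controls.

Apply Propositions 4 and 1(c). For one sufficiently large $K$, all these orders persist when the speeds are replaced by $f_i(\theta_H)/(C_iM_\ell)$. By Proposition 1(b) and (11), they are also the orders of the race with speeds $A_i^{\mathcal N\setminus H}$ and distances $C_ig_i(t_\sigma)/(\lambda_i\Psi_i(1))$. Set

$$r_i(t)=mA_i^{\mathcal N}-\frac{C_ig_i(t)}{\lambda_i\Psi_i(1)},\qquad -\tfrac12\le t\le\tfrac12,$$

with $m$ large enough to make all rewards positive. Only the reward of $c_1$ depends on $t$. Proposition 1(a) gives $q^w$ rankings. Each persists near its $t_\sigma$, and Proposition 3 gives uniqueness.

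Each profile has $2^w$ terms, which bounds the size of the mixtures. The traffic intensity is $\sum_if_i'(0)$, and (12) gives $f_{c_k}'(0)>1$.

Finally take $q=\lfloor n/\ln n\rfloor$ and $w=n-3q$. Then $w\ln q=n\ln n-n\ln\ln n-O(n)$. □

COROLLARY 1. *In the queue of Theorem 2, let $c$ be the class whose reward varies.*

(a) *The image of the performance region under $x\mapsto(x_c,\ \sum_{i\ne c}r_ix_i)$ has at least $q^w$ Pareto efficient vertices.*

(b) *Some allocation index has at least $q^w/n^3$ linear pieces as a function of $r_c$.*

(c) *If $q=w$, so that $n=4w$, then each of the $w!$ orders of the working classes is induced by the optimal rule for some value of $r_c$.*

PROOF. (a) For each ranking, Proposition 3 gives a unique point of the image that maximizes the linear function with positive weights $(r_c,1)$. Different rankings give different points, because each rule is strictly suboptimal where another ranking holds.

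(b) Suppose every index has at most $M$ pieces. Then $L$ splits into at most $nM$ intervals on which all indices are affine. Each of them contains at most $\binom n2+1\le n^2$ rankings.

(c) Use the bijective maps $\sigma$. □

REMARK. By (a), any procedure that lists the exact trade-off between the discounted throughput of one class and the reward from the others needs $(n!)^{1-o(1)}$ steps in the worst case. This includes the parametric simplex method. For any given weights, the adaptive greedy algorithm still finds the corresponding point with $O(n^3)$ arithmetic operations and $O(n^2)$ evaluations of the coefficients $A_i^S$.

## 6. Special cases with fewer rankings.

We now show that the other main models of BN cannot behave in this way. Let $a>0$ be a vector, and let $P\ge0$ be a matrix with spectral radius less than one. For $H\subseteq\mathcal N$, let $T^Hv$ be the solution $x$ of

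$$x=v+P(x1_H),$$

where $x1_H$ is $x$ with its coordinates outside $H$ set to zero. Notice that $T^Ha\ge a$.

DEFINITION 4 (LINEAR FEEDBACK). A system has *linear feedback* if $A_i^S=(T^{\mathcal N\setminus S}a)_i$ for some such $a$ and $P$.

For multiarmed bandits this holds up to a constant factor, with $a=\mathbf 1$ and $P$ the discounted transition matrix (BN, Proposition 7). For stable undiscounted branching bandits, including Klimov's (1974) problem, it holds with $a$ the mean service times and $P$ the mean offspring matrix (BN, equations (50) and (64)).

The equation in the next lemma is a form of Whittle's (1980) retirement problem.

LEMMA 2. *Under linear feedback, the equation $\xi=r-ma+P\xi^+$ has a unique solution $\xi(m)$ for each real $m$. Its $i$th coordinate has the sign of $\gamma_i-m$.*

PROOF. Two solutions satisfy $|\xi-\xi'|\le P|\xi-\xi'|$, and so coincide.

For existence, take $\pi$ from (1), and put $H_k=\{\pi_1,\dots,\pi_k\}$ and $\gamma_{\pi_{n+1}}=-\infty$. Define $\xi(m)=r-ma$ for $m\ge\gamma_{\pi_1}$. Extend it continuously, with derivative $-T^{H_k}a$ on $(\gamma_{\pi_{k+1}},\gamma_{\pi_k})$.

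Each coordinate is strictly decreasing, and (1) gives $\xi_i(\gamma_i)=0$. Thus $\xi^+=\xi1_{H_k}$ on the $k$th interval. On every interval, $\xi-P\xi^+$ consequently has derivative $-a$, and so it equals $r-ma$ throughout. □

THEOREM 3 (UPPER BOUNDS UNDER LINEAR FEEDBACK). *Suppose that the system has linear feedback.*

(a) *If $L$ is a line, then $\nu(L)\le2^n-n$.*

(b) *If $L$ is an affine space of dimension $p\ge1$, then $\nu(L)\le(p+1)^n(n^2+p+1)^p$.*

PROOF. (a) By Lemma 2, all indices in $H$ exceed all indices outside $H$ if and only if, for some $m$, the vector $T^H(r-ma)$ is positive on $H$ and negative elsewhere. The set of such $r$ is convex.

List the rankings in their order along $L$. Each one after the first has an initial segment $H$ that its predecessor lacks. By convexity, no earlier ranking has that initial segment. The first ranking has $n+1$ initial segments, counting the empty one. Hence $(n+1)+(\nu(L)-1)\le2^n$.

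(b) Fix a ranking $\pi$, and let $i=\pi_k$, $j=\pi_{k+1}$ and $H=H_{k-1}$. The vector $\xi(\gamma_i)=T^H(r-\gamma_ia)$ has $i$th coordinate zero and $j$th coordinate $A_j^{S_{k+1}}y^{S_{k+1}}$. Hence $y^{S_{k+1}}$ is a positive multiple of the linear form

$$\frac{(T^Hr)_j}{(T^Ha)_j}-\frac{(T^Hr)_i}{(T^Ha)_i}.$$

Each inequality defining the cone of $\pi$ is therefore specified by a triple $(H,i,j)$.

Choose a $p$-simplex in $L$ whose interior contains a point of every ranking that occurs. Translate $L$ and the simplex slightly; no ranking is lost. For fixed $\pi$, the forms $y^{S_2},\dots,y^{S_n}$ are linearly independent. A generic translation therefore ensures that no $p+1$ of their zero sets and the facet hyperplanes of the simplex meet at a point of $L$.

Each ranking now occupies the interior of a simple $p$-polytope in the simplex. Choose one vertex of that polytope and record the $p$ inequalities tight there. This record identifies the ranking, since two polytopes with the same record would overlap near that vertex.

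Assign $H=\varnothing$ to facets of the simplex. The $p$ sets in a record form a weakly increasing chain, for which there are $(p+1)^n$ possibilities. Each inequality has in addition one of at most $n^2+p+1$ labels. □

REMARKS. 1. If $p\le n^{1-\epsilon}$ for a fixed $0<\epsilon<1$, the bound in (b) is at most $(n!)^{1-\epsilon+o(1)}$. A system with linear feedback thus needs at least $n^{1-o(1)}$ parameters to produce as many rankings as one reward produces in Theorem 2.

2. Under linear feedback, the comparison of two adjacent classes depends only on the *set* of classes ranked above them. In the discounted queue it can also depend on their *order*. The conservation laws do not distinguish between these two situations.

## 7. Conclusions.

Generalized conservation laws make it easy to find the optimal rule and the range of rewards over which it stays optimal. They place almost no limit on the number of rules met as one reward varies. The trivial bound $n!$ has the correct exponent, already for an overloaded discounted queue without feedback.

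Three questions remain open. Our proof uses overload to move the root of (10) between scales, and we do not know whether stable queues can have superexponentially many rankings on a line. We also do not know whether this can happen with exponential service times, or with data of polynomial size. Finally, a factor $(\ln n)^{(1+o(1))n}$ separates our lower bound from $n!$.
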